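# One Quadrotor Suffices for Robust Approximate Pose Tracking of a Suspended Rigid Body, Unless the Cable Is Attached at the Mass Center or on a Symmetry Axis

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies tracking control of the position and attitude of a rigid body that hangs from a single quadrotor by one massless cable. The inertial parameters are known, the state is measured, and unknown bounded disturbances act on both bodies. We ask whether every trajectory with bounded velocity and acceleration can be tracked to any accuracy $\epsilon$, for all time after a prescribed transient, with bounded inputs and a taut cable. The initial state may lie in any compact set on which the thrust pulls on the cable. This is possible if and only if the cable is attached neither at the mass center nor on a symmetry axis of the inertia. The least worst-case tension and thrust have the exact orders $\epsilon^{-1}$ and $\epsilon^{-2}$ for a generic attachment point, and $\epsilon^{-5}$ and $\epsilon^{-6}$ on the two Hess axes of the body. For a generic attachment point, slow changes of position and heading under small disturbances need only inputs close to those of hovering.

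## I. Introduction

Control of both the position and the attitude of a cable-suspended payload is normally assigned to a team of at least three aerial vehicles [1]–[5]. In particular, Lee [1] constructs a geometric adaptive controller that tracks a pose trajectory in the presence of bounded uncertainties. It assumes that the cable forces can generate every force and moment on the payload, which requires three or more quadrotors. With fewer vehicles, the payload is commonly reduced to a point mass [6] or a rod [7].

The objective of this paper is to determine what can be achieved without that assumption, in the extreme case of one quadrotor. The cable then supplies three force components for six degrees of freedom. It exerts no moment about the line from the mass center to the attachment point. Nevertheless, the full pose can be tracked robustly to any accuracy $\epsilon$, unless an inertial symmetry prevents it. Propositions 2 and 3 give matching upper and lower bounds on the worst-case forces.

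| Attachment point | Tension | Thrust |
|---|---|---|
| generic | $\Theta(\epsilon^{-1})$ | $\Theta(\epsilon^{-2})$ |
| on a Hess axis | $\Theta(\epsilon^{-5})$ | $\Theta(\epsilon^{-6})$ |
| mass center, or on a symmetry axis | no finite bound | no finite bound |

In particular, if the principal moments of inertia are distinct, every attachment point except the mass center works. The large forces are the price of arbitrary trajectories and disturbances. Proposition 4 shows that a generic payload, starting near hover and subject to small disturbances, can be moved to any position and heading by arbitrarily small swings.

The closest earlier results concern oscillatory control of mechanical systems [8], [9], especially the trackability criteria of Barbero-Liñán and Sigalotti [10]. The mechanisms used here, namely averaged quadratic forces and geometric phases, come from that theory. Those criteria concern open-loop inputs on a finite interval without disturbances. In that setting symmetry need not be an obstruction: the axisymmetric underwater vehicle of [10] is trackable. Feedback tracking to a prescribed accuracy by a persistent oscillation is the idea of transverse functions [11], [12]. Our scaling resembles the one used for a spacecraft with two torques [13], and linearizing along an auxiliary periodic motion is Coron's return method [14]. The Hess axes are classical [15], and Kholostova [16] shows that the Hess invariant relation persists in the averaged dynamics of a body with a vibrating suspension point.

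To the best of our knowledge, the exact condition for robust tracking on an infinite horizon, its realization by one quadrotor with a taut cable, and the sharp force bounds are new. As in [1], collisions and individual rotor limits are not modeled. The tracking is approximate, and Proposition 3 shows that this is unavoidable with one cable and bounded tension.

## II. Problem Formulation

We use the model of [1] with one quadrotor. The payload has mass $m$, inertia matrix $J$, position $x$, attitude $R\in\mathsf{SO}(3)$ and body angular velocity $\Omega$. The same variables for the quadrotor carry the subscript $1$. A cable of length $l$ joins the mass center of the quadrotor to the body-fixed point $\rho$ of the payload. Its direction toward the payload is $q\in\mathsf S^2$, so that $x_1=x+R\rho-lq$. Gravity acts along $e_3$, and $\hat yz=y\times z$.

### A. Equations of Motion

The inputs are the thrust magnitude $f$ and the moment $M$. Let $u=-fR_1e_3$, and let $\mu$ be the tension. Then $\dot R=R\hat\Omega$, $\dot R_1=R_1\hat\Omega_1$, and

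$$m\ddot x=mge_3-\mu q+\Delta_x,\tag{1}$$

$$J\dot\Omega=J\Omega\times\Omega-\mu\,\rho\times R^Tq+\Delta_R,\tag{2}$$

$$m_1\ddot x_1=m_1ge_3+\mu q+u+\Delta_{x_1},\tag{3}$$

$$J_1\dot\Omega_1=J_1\Omega_1\times\Omega_1+M+\Delta_{R_1}.\tag{4}$$

The constraint $\|q\|=1$ determines $\mu$, and the cable is taut when $\mu>0$. The disturbances $\Delta$ are arbitrary bounded measurable functions of time. This includes the bounded parametric uncertainties of [1].

### B. Classification of Attachment Points

For $\rho\neq0$, define

$$a=\rho/\|\rho\|,\qquad A=J^{-1}\hat\rho,\qquad K=\hat\rho^TJ^{-1}\hat\rho,\qquad [y,z]=a\cdot(y\times z).$$

In some right-handed orthonormal basis $(a_1,a_2,a)$ we have $K=\mathrm{diag}[k_1,k_2,0]$ with $k_1,k_2>0$. The attachment point is called

- *symmetric* if $\rho=0$, or if $J$ is invariant under all rotations about $a$;
- a *Hess point* if it is not symmetric and $k_1=k_2$;
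- *generic* if $\rho\ne0$ and $k_1\neq k_2$.

By (2), the axial angular momentum $h=a\cdot J\Omega$ satisfies

$$\dot h=Q(\Omega)+a\cdot\Delta_R,\qquad Q(\Omega)=a\cdot(J\Omega\times\Omega).\tag{5}$$

The equality $k_1=k_2$ means that the quadratic form of $J^{-1}$ is isotropic on $a^\perp$. Equivalently, $J^{-1}=jI+ad^T+da^T$ for some $j>0$ and $d\in\mathbb R^3$. In that case $J(d\times a)=(d\times a)/j$, and (5) becomes

$$\dot h=(\kappa\cdot\Omega)\,h+a\cdot\Delta_R,\qquad \kappa=(d\times a)/j,\qquad \kappa\cdot Ja=0.\tag{6}$$

The point is symmetric exactly when $\kappa=0$. Otherwise the eigenvalues $j$ and $j+a\cdot d\pm\|d\|$ of $J^{-1}$ are distinct, and $\kappa$ lies along the intermediate principal axis. In principal axes with moments $I_1<I_2<I_3$, factoring the quadratic form of $J^{-1}-I_2^{-1}I$ shows that the Hess points are the nonzero points of the two lines

$$\rho_2=0,\qquad \rho_1^2(I_2^{-1}-I_3^{-1})=\rho_3^2(I_1^{-1}-I_2^{-1}).\tag{7}$$

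### C. Tracking Problem

Let $(x_d,R_d)$ be a $C^2$ desired trajectory, with $\dot R_d=R_d\hat\Omega_d$. The tracking error is

$$\mathcal E=\big(\|x-x_d\|^2+\angle(R_d^TR)^2\big)^{1/2},$$

where $\angle$ is the rotation angle. Fix an arbitrarily large $B\ge1$ and an arbitrarily short time $t_*>0$. A task is *admissible* if

- $\dot x_d,\ddot x_d,\Omega_d,\dot\Omega_d$ and the four disturbances have norm at most $B$ for all $t\geq0$;
- at $t=0$, the vectors $x-x_d,\dot x,\Omega,\dot q,\Omega_1$ have norm at most $B$, and $q\cdot R_1e_3\ge1/B$.

The last inequality says that the thrust initially pulls on the cable. The initial payload attitude and cable direction are arbitrary. We seek a causal state feedback that achieves $\mathcal E(t)\le\epsilon$ for all $t\geq t_*$ in every admissible task.

Below, $c$, $C$ and the constants in $O(\cdot)$ may depend on the physical parameters, $B$ and $t_*$. They do not depend on $\epsilon$ or on the task.

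## III. Control System Design for Simplified Dynamic Model

In this section the force $u$ is chosen freely, and the attachment point is not symmetric. We superimpose a fast oscillation of amplitude $\epsilon$ on the desired motion. In suitably scaled variables, gravity, the desired motion and the disturbances all become small perturbations of one autonomous system.

### A. Design of Tension and Cable Acceleration

Differentiating $lq=x+R\rho-x_1$ twice gives

$$l\ddot q=-\mu Nq+n_\Omega-u/m_1+\Delta,$$

where $\Delta=O(1)$ collects the disturbances, and

$$N=\Big(\frac1m+\frac1{m_1}\Big)I+RKR^T,\qquad n_\Omega=R\{\hat\Omega^2\rho-\hat\rho J^{-1}(J\Omega\times\Omega)\}.$$

For commands $\mu_c\in\mathbb R$ and $\alpha_c\perp q$, choose

$$u=m_1\{-\mu_cNq+n_\Omega+l\|\dot q\|^2q-l\alpha_c\}.\tag{8}$$

Then $l(\ddot q+\|\dot q\|^2q-\alpha_c)=-(\mu-\mu_c)Nq+\Delta$. The left side is normal to $q$, and $q\cdot Nq\ge1/m$. Hence

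$$\mu=\mu_c+O(1),\qquad q\times\ddot q=q\times\alpha_c+O(1).\tag{9}$$

### B. Scaled Error Variables

First choose a reference $(x_r,R_r)$ that matches the pose and velocity of the payload at $t=0$ and equals $(x_d,R_d)$ for $t\ge t_*$. Let $\chi_1,\chi_2$ be smooth and zero for $t\geq t_*$, with $(\chi_1,\dot\chi_1,\chi_2,\dot\chi_2)(0)=(1,0,0,1)$. Set

$$x_r=x_d+\chi_1v_1+\chi_2v_2,\qquad R_r=R_d\exp(\chi_1\hat v_3)\exp(\chi_2\hat v_4),$$

where the constant vectors $v_i$ are fixed by the initial state and $\|v_3\|\le\pi$. The velocity and acceleration of this reference are $O(1)$.

Write $R=R_r\exp\hat\theta$, and define

$$y=mR^T(x-x_r),\quad p=mR^T(\dot x-\dot x_r),\quad e_\Omega=\Omega-R^TR_r\Omega_r,\quad L=Je_\Omega-\rho\times p.$$

The vector $L$ is the error in angular momentum about the attachment point, so the tension does not appear in $\dot L$.

For a generic point, let $s=0$ and $\mathcal H=\mathbb R^3$. For a Hess point, let $s=2$ and $\mathcal H=a^\perp$. With a gain $\Lambda\geq1$, define a velocity scale, a frequency and a fast time by

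$$V=\Lambda\epsilon^{-s},\qquad \varpi=V/\epsilon,\qquad \tau=\varpi t.$$

The scaled state $X=(Y,P,H,\Phi,r,w)$ is

$$Y=\frac y\epsilon,\quad P=\frac pV,\quad H=\frac{\mathrm{pr}_{\mathcal H}L}{\epsilon V},\quad \Phi=\frac{\theta-Ay}{\epsilon^2},\quad r=R_r^Tq,\quad w=\frac{R_r^T(q\times\dot q)}{\varpi},$$

where $\mathrm{pr}_{\mathcal H}$ is the orthogonal projection. The scaled input $U=(\sigma,\alpha)\in(0,\infty)\times\mathbb R^3$ determines the commands

$$\mu_c=\varpi V\sigma,\qquad \alpha_c=(I-qq^T)\{\varpi^2R_r\alpha+\max(1-\tau,0)\,\alpha_0\}.\tag{10}$$

The constant $\alpha_0$ aligns $u(0)$ with the initial thrust direction, and it is specified in Appendix C.

That appendix also shows that $X$ obeys a small perturbation of the following *model system*, where a prime denotes $d/d\tau$:

$$\begin{aligned}Y'&=P,& P'&=-\sigma r,& r'&=w\times r,\qquad w'=r\times\alpha,\\ H'&=P\times KP,& \Phi'&=J^{-1}H+\beta(Y,P).\end{aligned}\tag{11}$$

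Here $\beta(Y,P)=\frac12AY\times AP-A(Y\times AP)$. Note that $P\times KP\in\mathcal H$ in both cases. The range of $A$ is $(Ja)^\perp$, and

$$AY\times AP=\frac{\|\rho\|^2}{\det J}[Y,P]\,Ja,\qquad Ja\cdot\beta(Y,P)=c_0[Y,P],\qquad c_0=\frac{\|\rho\|^2\|Ja\|^2}{2\det J}.\tag{12}$$

### C. Design of Periodic Motion

Any smooth curve $Y$ with nowhere vanishing $Y''$ gives a solution of (11) through

$$P=Y',\quad \sigma=\|Y''\|,\quad r=-Y''/\sigma,\quad w=r\times r',\quad \alpha=r'',\tag{13}$$

with $H$ and $\Phi$ obtained by integration. Identify $a^\perp$ with $\mathbb C$ using $(a_1,a_2)$, and take

$$Y_*(\tau)=e^{i\gamma}\big(e^{i\tau}+e^{2i\tau}+e^{-3i\tau}\big).$$

The phase $\gamma$ is arbitrary for a generic point, and it is chosen in Appendix C for a Hess point. We have $\|Y_*''\|\ge9-4-1>0$. Writing $\langle\cdot\rangle$ for the mean over a period,

$$[Y_*,P_*]=3\cos\tau-2\cos4\tau-\cos5\tau,\qquad \big\langle [Y_*,P_*]\,Y_*\big\rangle=\tfrac32e^{i\gamma}.\tag{14}$$

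Thus the curve has zero signed area but a nonzero first moment of area. At a Hess point, this moment makes the coefficient $\kappa\cdot\Omega$ in (6) negative on average.

No two of the frequencies $1,2,-3$ sum to zero. Hence $P_*\times KP_*=\frac12(k_2-k_1)\,\mathrm{Im}(P_*^2)\,a$ has zero mean, and $H_*$ is periodic. Choose its mean to be $-J\langle\beta(Y_*,P_*)\rangle$, which lies in $a^\perp\subset\mathcal H$ by (12) and (14). Then $\Phi_*$ is periodic as well. This defines a $2\pi$-periodic solution $(X_*,U_*)$ of (11).

Near this solution, we use as coordinates for $(r,w)$ the longitude and latitude of $r$ about $a$, and the east and north components of $w$. The difference $X-X_*$ is taken in these coordinates.

**Lemma 1.** *Let $X'=\mathcal F(X,U)$ be a smooth control system with inputs in an open set. Let $(X_*,U_*)$ be a smooth $2\pi$-periodic solution, with coordinates around it as above, and let $\mathcal X_0$ be a compact set of states. Assume the following.*

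*(a) The linearization along $(X_*,U_*)$ is controllable on $[0,2\pi]$.*

*(b) Each point of $\mathcal X_0$ can be steered arbitrarily close to $X_*(0)$, at some time $\tau_1\in2\pi\mathbb N$, by a smooth input $U_o$ that equals $U_*$ for $\tau\ge\tau_1$.*

*Then for every $\eta>0$ there are $\nu,\tau_2>0$, a compact set $\mathcal K$ of states and inputs, and finitely many feedback laws*

$$U=U_o(\tau)+\chi(\tau-\tau_1)\,G(\tau)\,(X-X_*(\tau)),\tag{15}$$

*where $G$ is smooth and periodic and $\chi$ is a smooth step from $0$ to $1$ on $[0,1]$, with the following property. For each $X(0)$ within $\nu$ of $\mathcal X_0$, one of these laws ensures that every solution of $\|X'-\mathcal F(X,U)\|\le\nu$ satisfies $(X,U)\in\mathcal K$ for $\tau\geq0$, and $\|X-X_*\|\le\eta$ for $\tau\ge\tau_2$.*

*Proof.* See Appendix A.

**Lemma 2.** *For a generic or Hess point, (11) satisfies (a) and (b) with $\mathcal X_0=\{(0,0,0,0,r,0):r\in\mathsf S^2\}$ and $U_o(0)=(1,0)$.*

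*Proof.* See Appendix B.

**Proposition 1.** *Consider the simplified model (1)–(3) with an attachment point that is not symmetric, and relax the bound on $\Delta_{x_1}$ to $B+3$. There are controller parameters and $C,\epsilon_0>0$ such that, for every $\epsilon\le\epsilon_0$ and every admissible task, the control (8), (10), (15) has these properties.*

*(i) $\mathcal E(t)\le C\epsilon$ for $t\ge t_*$.*

*(ii) $0<\mu\le C\epsilon^{-1-2s}$ and $\|u\|\le C\epsilon^{-2-2s}$ for $t\ge0$.*

*(iii) The velocities are bounded and $t\mapsto u(t)$ is Lipschitz, with constants that depend on $\epsilon$ but not on the task. Also, $u(0)$ is a positive multiple of $-R_1(0)e_3$.*

*Proof.* See Appendix C.

## IV. Control System Design for Full Dynamic Model

Let $u_c$ now denote the force designed in Section III. The usual desired thrust axis $-u_c/\|u_c\|$ cannot be tracked directly, because $u_c$ may vanish and its derivatives involve the unknown disturbances. We avoid both difficulties by sampling.

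Let $t_k=kt_s$ and $n_{-1}=R_1(0)e_3$. Set $n_k=-u_c(t_k)/\|u_c(t_k)\|$, or $n_k=n_{k-1}$ if $u_c(t_k)=0$. The commanded attitude starts at $R_c(0)=R_1(0)$. On $[t_k,t_{k+1}]$ it turns about a fixed axis, so that $R_ce_3$ moves from $n_{k-1}$ to $n_k$ along a shortest arc. The turn follows a fixed smooth monotone time profile that is constant near both ends.

Write $R_1=R_c\exp\hat\vartheta$. For $\|\vartheta\|<1$, the second derivative $\ddot\vartheta$ is an invertible affine function of $M+\Delta_{R_1}$. Choose

$$f=\|u_c\|+1,\qquad M\ \text{such that}\ \ddot\vartheta=-2k_R\dot\vartheta-k_R^2\vartheta\ \text{ when }\Delta_{R_1}=0.\tag{16}$$

**Proposition 2.** *Consider the full model (1)–(4), and suppose that the attachment point is not symmetric. For every $B\geq1$ and $t_*>0$ there are $C,\epsilon_0>0$ with the following property. For each $\epsilon\le\epsilon_0$, the parameters of the controller (16) can be chosen so that, in every admissible task, the solution exists for all time, all velocities and inputs are bounded, and*

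$$\mathcal E(t)\le\epsilon\qquad\text{for all }t\ge t_*.$$

*Moreover, for all $t\geq0$,*

$$\begin{aligned}&0<\mu\le C\epsilon^{-1},&&0<f\le C\epsilon^{-2}&&\text{at a generic point},\\ &0<\mu\le C\epsilon^{-5},&&0<f\le C\epsilon^{-6}&&\text{at a Hess point}.\end{aligned}$$

*Proof.* See Appendix D.

## V. Limits of Tracking Performance

The next result applies to all inputs, including those computed with advance knowledge of the disturbance. Let $\bar\mu$ and $\bar f$ be the essential upper limits of $\mu$ and $|f|$ as $t\to\infty$.

**Proposition 3.** *For every $B\ge1$ and $\delta\in(0,1]$ there are $c,\epsilon_0>0$ with the following property. Take any admissible desired trajectory and any initial state. There is a disturbance moment with $\|\Delta_R\|=\delta$, the other disturbances being zero, for which the statements below hold. They hold for every $\epsilon\le\epsilon_0$ and every locally bounded input that achieves $\mu\ge0$ and $\mathcal E\le\epsilon$ for all large $t$.*

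*(i) For any attachment point, $\bar\mu\ge c\epsilon^{-1}$ and $\bar f\ge c\epsilon^{-2}$.*

*(ii) For a Hess point, if $\kappa\cdot\Omega_d\ge\delta$ for all $t$, then $\bar\mu\ge c\epsilon^{-5}$ and $\bar f\ge c\epsilon^{-6}$.*

*(iii) For a symmetric point, $\bar\mu=\bar f=\infty$.*

*Proof.* See Appendix E.

For small $\delta$, the hypothesis of (ii) holds for the steady rotation $\Omega_d=\kappa/\|\kappa\|$ about the intermediate axis. Therefore the condition on the attachment point in Proposition 2 is necessary, and none of its four exponents can be improved.

## VI. Control System Design Near Hovering

Fix a hovering equilibrium with $x=0$, $R=\bar R$, $\bar Ra=-e_3$ and $q=R_1e_3=e_3$. Rotate the whole configuration by a heading angle $\psi_d(t)$ about $e_3$, and translate it by $x_d(t)$. Call the result the *desired hovering motion*. Its payload attitude is $R_d=\exp(\psi_d\hat e_3)\bar R$.

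**Proposition 4.** *Consider the full model with a generic attachment point. There are $c,C,\epsilon_0>0$ with the following property. Let $\epsilon(t)\in(0,\epsilon_0]$ be a $C^1$ function, and suppose that*

$$|\dot\epsilon|\le c\epsilon,\qquad|\dot\psi_d|\le c\epsilon,\qquad|\ddot\psi_d|\le c\epsilon^2,\qquad\|\ddot x_d\|\le c\epsilon^2.$$

*Then there is a feedback that achieves*

$$\mathcal E+\|q-e_3\|+|\mu-mg|+|f-(m+m_1)g|+\|M\|\le C\epsilon(t)\qquad\text{for all }t\geq0,$$

*whenever the disturbances are at most $c\epsilon(t)^2$ and the initial state is within $c\epsilon(0)^2$ of the desired hovering motion.*

*Proof.* See Appendix F.

With $\epsilon$ constant, any positive margin of thrust and moment suffices to follow any smooth finite path of positions and headings slowly. With a fixed target, no disturbances and $\epsilon(t)=\epsilon(0)e^{-ct}$, the full pose converges exponentially.

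## VII. Numerical Example

We evaluate the classification for the payload of [1], a box of mass $1.5$ kg and dimensions $1.0\times0.8\times0.2$ m. If it is homogeneous, then $J=\mathrm{diag}[0.085,0.130,0.205]\ \mathrm{kg\,m^2}$. By (7), the only Hess points on its top face are $\rho\approx[\pm0.120,0,-0.1]^T$ m.

All three attachment points used in [1] are therefore generic. For example, $\rho=[0.5,0,-0.1]^T$ m gives $\{k_1,k_2\}\approx\{2.00,1.34\}\ \mathrm{kg}^{-1}$. A single quadrotor with sufficient thrust and moment, attached at any one of them, can make the box follow the figure-eight pose trajectory of [1] to any accuracy. In contrast, a homogeneous square box hung from the center of its top face is symmetric, and Proposition 3(iii) applies.

## Appendix

### A. Proof of Lemma 1

Let $(\mathsf A(\tau),\mathsf B(\tau))$ be the linearization. We use the following standard result [17]: if this periodic pair is controllable, the Riccati equation

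$$-\Sigma'=\mathsf A^T\Sigma+\Sigma\mathsf A-\Sigma\mathsf B\mathsf B^T\Sigma+I$$

has a periodic positive-definite solution.

Set $G=-\mathsf B^T\Sigma$, $\tilde X=X-X_*$ and $\mathcal V=\tilde X^T\Sigma\tilde X$. For $\tau\ge\tau_1+1$ and small $\tilde X$,

$$\mathcal V'\le-\tfrac12\|\tilde X\|^2+C\nu\|\tilde X\|.$$

Fix a sublevel set of $\mathcal V$ on which this holds, $\|\tilde X\|\le\eta$, and $U$ stays in a compact set of allowed inputs. It is positively invariant when $\nu$ is small.

On $[\tau_1,\tau_1+1]$, the curve $X_*$ solves the unperturbed closed loop. So every unperturbed solution with $X(\tau_1)$ close enough to $X_*(0)$ has allowed inputs and ends in the interior of the sublevel set. By periodicity, the required closeness does not depend on $\tau_1$.

For each $X_0\in\mathcal X_0$, choose $U_o$ by (b) to achieve this closeness. By Gronwall's inequality on $[0,\tau_1+1]$, the same law works for a neighborhood of $X_0$ and for all small $\nu$. Finitely many of these neighborhoods cover $\mathcal X_0$. ∎

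### B. Proof of Lemma 2

*Controllability.* Let $Y=Y_*+\tilde Y$, with $\tilde Y$ smooth and compactly supported in $(0,2\pi)$. Over one period, the offset $\Xi=(H-H_*,\Phi-\Phi_*)\in\mathcal H\times\mathbb R^3$ changes according to

$$\Xi\mapsto\mathsf T\,\Xi+\Gamma(\tilde Y),\qquad \mathsf T(H,\Phi)=(H,\Phi+2\pi J^{-1}H),\tag{17}$$

where $\Gamma$ does not depend on $\Xi$, and $\Gamma(0)=0$. We claim that the derivative of $\Gamma$ at $0$ is onto.

For $\lambda\in\mathbb R^3$, let $S_\lambda$ be the symmetric matrix with $\frac12P\cdot S_\lambda P=\lambda\cdot(P\times KP)$. In the basis $(a_1,a_2,a)$ it has zero diagonal, and

$$(S_\lambda)_{12}=(k_2-k_1)\,\lambda\cdot a,\qquad(S_\lambda)_{13}=k_1\,\lambda\cdot a_2,\qquad(S_\lambda)_{23}=-k_2\,\lambda\cdot a_1.$$

The values of $Y_*''$ span $a^\perp$, so $S_\lambda Y_*''\equiv0$ implies $S_\lambda=0$. This means $\lambda=0$ at a generic point, and $\lambda\parallel a$ at a Hess point.

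Suppose that $(\lambda_1,\lambda_2)\in\mathcal H\times\mathbb R^3$ annihilates the range of the derivative. Then $Y_*$ is a critical point of

$$\int_0^{2\pi}\Big\{\tfrac12Y'\cdot S_{\lambda_1+(2\pi-\tau)J^{-1}\lambda_2}Y'+\lambda_2\cdot\beta(Y,Y')\Big\}\,d\tau.\tag{18}$$

The Euler–Lagrange equation says that $\tau S_{J^{-1}\lambda_2}Y_*''$ equals a trigonometric polynomial on $(0,2\pi)$. By analyticity this holds for all $\tau$, which forces $S_{J^{-1}\lambda_2}Y_*''\equiv0$. Thus $\lambda_2=\lambda_3Ja$ for a scalar $\lambda_3$, which is zero at a generic point. By (12), the equation reduces to

$$S_{\lambda_1}Y_*''+2c_0\lambda_3\,a\times Y_*'=0.$$

At a Hess point the first term is parallel to $a$ and the second is normal to $a$, so $\lambda_3=0$ there too. Hence $S_{\lambda_1}=0$, and $\lambda_1\in\mathcal H$ gives $\lambda_1=0$. This proves the claim.

By (13), the state $(Y,P,r,w)$ depends submersively on $(Y,Y',Y'',Y''')$. Variations $\tilde Y$ that vanish near $0$ therefore produce every variation of $(Y,P,r,w)$ at $2\pi$. Compactly supported variations then adjust $(H,\Phi)$ arbitrarily. This proves (a).

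*Reachability.* By the claim and the inverse function theorem, the range of $\Gamma$ contains a ball $\mathcal B$ centered at $0$. The sets $\sum_{k=1}^n\mathsf T^{-k}\mathcal B$ are convex and increase with $n$. Their support function in a direction $\lambda\ne0$ is proportional to $\sum_{k\le n}\|(\mathsf T^{-k})^T\lambda\|$. This diverges, because $(\mathsf T^{-k})^T\lambda$ is a nonzero polynomial in $k$. So these sets exhaust $\mathcal H\times\mathbb R^3$, and (17) can remove any offset in finitely many periods.

On the first period, take any $Y$ that vanishes near $0$ and equals $Y_*$ near $2\pi$. Then remove the resulting offset. This steers $(Y,P,H,\Phi)$ from zero exactly onto the periodic solution at some time $\tau_1\in2\pi\mathbb N$.

A smooth curve in $\mathbb R^3$ can be perturbed to miss the origin. So we may change $Y''$ by an arbitrarily small amount in $L^1$, so that it never vanishes, equals $-r(0)$ near $0$, and is unchanged near $\tau_1$. The endpoint changes arbitrarily little, and (13) supplies an input with $\sigma>0$ and $U_o(0)=(1,0)$. This proves (b). ∎

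### C. Proof of Proposition 1

Until $\Lambda$ is fixed, the constants are also independent of $\Lambda\ge1$.

*Initial alignment.* At $t=0$ we have $U=(1,0)$. By (8), $q\cdot u(0)=-m_1\varpi V\,q\cdot Nq+O(1)$. This is negative for small $\epsilon$, and it does not depend on $\alpha_0$. Choose the unique $\alpha_0\perp q(0)$ that makes $u(0)$ parallel to $R_1(0)e_3$. Since $q\cdot R_1e_3\ge1/B$, the force $u(0)$ is a positive multiple of $-R_1(0)e_3$, and $\alpha_0=O(\varpi V)=O(\epsilon\varpi^2)$.

*Error dynamics.* The kinematics of exponential coordinates are

$$\dot\theta=D(\theta)e_\Omega,\qquad D(\theta)=I+\tfrac12\hat\theta+\tfrac1{12}\hat\theta^2+O(\|\theta\|^3).\tag{19}$$

From (1) and (2),

$$\dot y=p+y\times\Omega,\qquad\dot p=p\times\Omega-\mu R^Tq+O(1),$$

$$J\dot e_\Omega=Je_\Omega\times e_\Omega-\mu\,\rho\times R^Tq+O(1+\|e_\Omega\|).$$

The Jacobi identity gives $(\rho\times p)\times e_\Omega-\rho\times(p\times e_\Omega)=p\times(e_\Omega\times\rho)$. Also, $e_\Omega=Ap+J^{-1}L$ and $Ap\times\rho=Kp$. Therefore

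$$\dot L=p\times Kp+O\big((1+\|L\|)(1+\|p\|+\|e_\Omega\|)\big),$$

$$\tfrac{d}{dt}(\theta-Ay)=J^{-1}L+\tfrac12\theta\times e_\Omega-A(y\times\Omega)+O(\|\theta\|^2\|e_\Omega\|).$$

Let $\bar h=3B(\|J\|+1)$. Consider the maximal interval on which $(X,U)$ stays in a fixed compact neighborhood of $\mathcal K$ and, at a Hess point, $|h|\le\bar h$. At a Hess point $a\cdot L=h+O(1)=O(1)$, while $\epsilon V\geq1/\epsilon$. So in both cases

$$L=\epsilon V(H+O(\epsilon)),\qquad e_\Omega=V(AP+O(\epsilon)),\qquad\theta=\epsilon AY+\epsilon^2\Phi.\tag{20}$$

In addition, $\Omega=e_\Omega+O(1)$ and $R^Tq=r+O(\epsilon)$.

Divide the equations for $y$, $p$, $L$ and $\theta-Ay$ by $V$, $V^2/\epsilon$, $V^2$ and $\epsilon V$, respectively, and use (9) and (10). The same two equations give $r'=w\times r+O(\epsilon)$ and $w'=r\times\alpha+O(\epsilon)$. With $\mathcal F$ the right side of (11), we obtain

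$$X'=\mathcal F(X,U)+O(\epsilon+1/V).\tag{21}$$

By the choice of the reference, $X(0)$ is within $O(\epsilon)$ of $\mathcal X_0$. For large $\Lambda$ and small $\epsilon$, Lemmas 1 and 2 therefore give $(X,U)\in\mathcal K$ on the whole interval. At a generic point, continuity now shows that the interval is $[0,\infty)$.

*Bound on $h$ at a Hess point.* Let $(b_1,b_2,b_3)$ be the right-handed orthonormal basis with $b_2=\kappa/\|\kappa\|$ and $b_3=Ja/\|Ja\|$, and write $z^{(i)}=b_i\cdot z$. Define

$$\Psi=\theta^{(2)}-\tfrac12\theta^{(1)}\theta^{(3)}.$$

Differentiating $\Psi$ by (19) gives

$$e_\Omega^{(2)}=\dot\Psi+\theta^{(1)}e_\Omega^{(3)}+\tfrac13\theta^{(1)}(\theta\times e_\Omega)^{(3)}+\tfrac16\theta^{(3)}(\theta\times e_\Omega)^{(1)}+O(\|\theta\|^3\|e_\Omega\|).\tag{22}$$

Here $e_\Omega^{(3)}=O(1+|h|)$, and $\theta^{(3)}=O(\epsilon^2)$ because $AY\perp Ja$. Using (12), (20) and $\epsilon^2V=\Lambda$, we obtain

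$$\kappa\cdot\Omega=\|\kappa\|\dot\Psi+\Lambda\{(\zeta\cdot Y)[Y,P]+O(\epsilon)\}+O(1),$$

where $\zeta\in a^\perp$ is a fixed positive multiple of $A^Tb_1$. It is nonzero because $b_1$ lies in the range of $A$.

Choose the phase by $e^{i\gamma}=-\zeta/\|\zeta\|$. By (14), the mean of $(\zeta\cdot Y_*)[Y_*,P_*]$ is $-\frac32\|\zeta\|$. Choose $\eta$ so that $\|X-X_*\|\le\eta$ changes this function by at most $\frac12\|\zeta\|$. These two choices depend only on $J$ and $\rho$, and they are made before those of $\Lambda$ and $\epsilon$.

The integral of $(\zeta\cdot Y)[Y,P]$ over any interval of fast time is then at most $C$ minus $\|\zeta\|$ times its length. Since $\Psi=O(\epsilon)$ and $\Lambda/\varpi=\epsilon^3$,

$$\int_{t_0}^t\kappa\cdot\Omega\,dt\le C\epsilon-\{\Lambda(\|\zeta\|-C\epsilon)-C\}(t-t_0)\le1-(t-t_0)$$

for large $\Lambda$ and small $\epsilon$. Variation of constants in (6) gives $|h(t)|\le\exp(1)\,(|h(0)|+B)<\bar h$. Hence the maximal interval is $[0,\infty)$ at a Hess point as well.

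*Conclusion.* Fix $\Lambda$. Since $X$ is bounded, (20) and $y=\epsilon Y$ give (i). On $\mathcal K$, the input $\sigma$ lies between two positive constants. So $\mu=\varpi V\sigma+O(1)$ is positive and $O(V^2/\epsilon)$, and (8) gives $\|u\|=O(V^2/\epsilon^2)$. This is (ii). For fixed $\epsilon$, the quantities $X,U,R,R_r,\Omega,q,\dot q$ have uniformly bounded time derivatives, which gives (iii). ∎

### D. Proof of Proposition 2

Consider the maximal interval on which $\|u-u_c\|\le3$. At $t=0$ this difference has norm $1$. On this interval it can be included in $\Delta_{x_1}$, so the estimates of Proposition 1 apply. In particular, some $L_u\geq1$, independent of $t_s$ and $k_R$, bounds both $\|u_c\|$ and its Lipschitz constant.

For $t\in[t_k,t_{k+1}]$ and $i\in\{k-1,k\}$, the Lipschitz bound gives

$$\big\|\,\|u_c(t)\|n_i+u_c(t)\big\|\le4L_ut_s.$$

Hence $\|u_c(t)\|\,\|n_k-n_{k-1}\|\le8L_ut_s$. Along a shortest arc, $\|R_ce_3-n_k\|\le\|n_k-n_{k-1}\|$. It follows that

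$$\|u-u_c\|\le1+12L_ut_s+L_u\|\vartheta\|.$$

By (16), $\ddot\vartheta=-2k_R\dot\vartheta-k_R^2\vartheta+O(1)$ as long as $\|\vartheta\|<1$, with $\vartheta(0)=0$ and $\|\dot\vartheta(0)\|\le B$. So $\|\vartheta\|\le B/k_R+C/k_R^2$, and $\dot\vartheta$ is bounded. Take $t_s=1/(24L_u)$, and take $k_R$ so large that $\|\vartheta\|\le1/(2L_u)$. Then $\|u-u_c\|\le2$, and the interval is $[0,\infty)$.

The first two derivatives of $R_c$ are bounded, so $\Omega_1$ and $M$ are bounded. The remaining claims follow from Proposition 1, applied with $\epsilon/C$ in place of $\epsilon$. ∎

### E. Proof of Proposition 3

Here the constants may depend on $\delta$, and only large times are considered. Define $\theta$ and $e_\Omega$ relative to $R_d$. Let $z=(x-x_d,\theta)$, so that $\|z\|\le\epsilon$, and let $\bar V=\limsup_{t\to\infty}\|\dot z\|$. We first bound $\bar V$ from below, and then convert this into bounds on the forces.

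*Velocity in case (iii).* If $\rho\ne0$, take $\Delta_R=\delta a$. Then $\dot h=\delta$ by (6). If $\rho=0$, the attitude does not depend on the input. Take $\Delta_R=\delta R^Te_3$, so that $\frac{d}{dt}(RJ\Omega)=\delta e_3$. In both cases $\bar V=\infty$.

*Velocity in case (i).* We may assume $\rho\neq0$. Let $\bar Q$ be a limit point of the time averages of $Q(\Omega_d)$. Take $\Delta_R=\pm\delta a$, with the sign for which $|\bar Q\pm\delta|\ge\delta$.

If $\bar V\le1$, then $h$ is bounded, so the time average of (5) tends to zero. Also $\limsup|Q(\Omega)-Q(\Omega_d)|\le C(\bar V+\epsilon)$. Hence $\delta\le C(\bar V+\epsilon)$, and $\bar V\ge c$ for small $\epsilon$.

*Velocity in case (ii).* Take $\Delta_R=\pm\delta a$, with the sign of $h(0)$. We treat $h(0)\ge0$; the other case follows by replacing $h$ with $-h$. By (6), $h>0$ for $t>0$, and

$$\tfrac{d}{dt}\log h\ge\kappa\cdot\Omega.\tag{23}$$

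Assume $\bar V<\infty$, and let $W=1+\epsilon\bar V$. By (19), $\Omega=\dot\theta+O(W)$. The integral of $\Omega$ over any interval of length at most $1/W$ is therefore $O(1)$.

By (23), it follows that $h\ge c\,h(t)$ on $[t,t+1/W]$. On the other hand, the integral of $h=Ja\cdot\Omega$ over that interval is $O(1)$. Hence $h=O(W)$, and so $e_\Omega^{(3)}=O(W)$. Now (22) yields

$$\kappa\cdot\Omega=\kappa\cdot\Omega_d+\|\kappa\|\dot\Psi+O(\epsilon W).$$

The function $\Psi$ is bounded, and $\log h$ is bounded above. Averaging (23) therefore gives $\delta\le C\epsilon(1+\epsilon\bar V)$. Thus $\bar V\ge c\epsilon^{-2}$ for small $\epsilon$.

*Tension.* In every case $\bar V$ exceeds a fixed constant $c_1>0$. Let $c_1\le v_0<\bar V$. There are arbitrarily large times $t$ such that $v=\|\dot z(t)\|\ge v_0$ and

$$\|\dot z\|\le2v\quad\text{on }\mathcal I=[t-4\epsilon/v,\ t+4\epsilon/v].$$

To see this, start at any time with speed at least $v_0$. If the bound fails, move to a point of $\mathcal I$ with more than twice the speed, and repeat. The total displacement is at most $8\epsilon/v_0$, so continuity of $\dot z$ stops the process.

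By (1), (2) and (19),

$$\ddot z=-\mu\,\mathbf g+O(1+\|\dot z\|^2),\qquad\mathbf g=\big(q/m,\ D(\theta)AR^Tq\big),\qquad 1/m\le\|\mathbf g\|\le C.$$

For small $\epsilon$, the norm of the remainder integrates to at most $v/4$ over $\mathcal I$. Let $\mathbf e=\dot z(t)/v$. Since $\|z\|\le\epsilon$, the mean value theorem gives times $t_-<t<t_+$ in $\mathcal I$ with $\mathbf e\cdot\dot z(t_\pm)\le v/2$. Consequently

$$\int_{t_-}^t\mu\,\mathbf e\cdot\mathbf g\le-\frac v4,\qquad\int_t^{t_+}\mu\,\mathbf e\cdot\mathbf g\ge\frac v4,\qquad\Big\|\int_{\mathcal I}\mu\,\mathbf g\Big\|\le5v.\tag{24}$$

Since $\mathcal I$ has length $8\epsilon/v$, the second inequality gives $\bar\mu\ge cv_0^2/\epsilon$.

*Thrust.* Suppose that $\|\mathbf g-\mathbf g(t)\|\le1/(50m)$ on $\mathcal I$. Project the last integral in (24) onto $\mathbf g(t)$. Since $\mu\ge0$, this gives $\int_{\mathcal I}\mu\le6mv$. Whatever the sign of $\mathbf e\cdot\mathbf g(t)$, one of the first two inequalities then gives $v/4\le6v/50$, which is false.

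So $\mathbf g$ varies by more than $1/(50m)$ on $\mathcal I$. Since $R$ and $\theta$ vary by only $O(\epsilon)$ there, $q$ varies by at least a fixed constant.

Now let $\xi=m(x-x_d)+m_1(x_1-x_d-R_d\rho)$. Then $\xi=-m_1lq+O(\epsilon)$, so $\|\dot\xi\|\ge cv/\epsilon$ somewhere in $\mathcal I$. Adding (1) and (3) gives $\ddot\xi=u+O(1)$. Landau's inequality on a half-line, $\|\dot\xi\|_\infty^2\le4\|\xi\|_\infty\|\ddot\xi\|_\infty$, now gives $1+\bar f\ge cv_0^2/\epsilon^2$.

Letting $v_0\to\bar V$ in the two force bounds proves (i)–(iii). ∎

### F. Proof of Proposition 4

*Error dynamics.* Work in the frame carried by the desired hovering motion. While the relative state is $O(\epsilon)$, the inertial forces and moments of this frame are $O(c\epsilon^2)$. We include them in the disturbances, and may thus assume $x_d=0$ and $R_d=\bar R$.

Write $R=\bar R\exp\hat\theta$, and decompose

$$\theta=\epsilon A\Theta+\epsilon^2\varphi\,J^{-1}a,\qquad\Omega=\epsilon AP+\epsilon^2H\,J^{-1}a,$$

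with $\Theta,P\in a^\perp$ and scalars $\varphi,H$. Divide the deviations of all other states and of the inputs by $\epsilon$. Time is not rescaled.

Taylor expansion gives the following model system, up to an error $O(\epsilon+c)$ on compact sets. The twenty states other than $(H,\varphi)$ obey the linearization at hover, restricted to its invariant subspace $Ja\cdot\theta=Ja\cdot\Omega=0$. By (5), (12) and (19), the remaining two obey

$$\dot H=\tfrac12P\cdot S_aP,\qquad\dot\varphi=H+c_0[\Theta,P].\tag{25}$$

*Parameterization of the linear part.* Write the cable force as $-\mu R^Tq=mg\,a+\epsilon F$, and let $Y=m\bar R^Tx/\epsilon$ and $K_g=mgK/\|\rho\|$. With $\perp$ denoting the component normal to $a$,

$$\dot\Theta=P,\qquad\dot P=F^\perp,\qquad\ddot Y=F+K_g\Theta.$$

The output $Z=Y-\Theta$, an analogue of the center of oscillation used in [18], therefore satisfies

$$\ddot Z=(a\cdot F)a+K_g\Theta.$$

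Any smooth $Z$, together with any smooth yaw angle of the quadrotor, determines a solution. Indeed, $K_g$ is invertible on $a^\perp$, so $Z$ gives $\Theta$ and $Y$. Then the linearizations of (1), (3) and (4) give, in turn, $\mu$ and $q$, the thrust vector, and $M$.

The variables $\Theta$, $q$ and the tilt of the quadrotor depend on the derivatives of $Z^\perp$ up to orders $2$, $4$ and $6$, with invertible leading coefficients. So the twenty states correspond bijectively to the derivatives of $Z^\perp$ up to order seven and those of $a\cdot Z$ and the yaw angle up to order one.

*Stability proof.* Take $\Theta_*=e^{it}$, $Z_*=-K_g\Theta_*$, and zero yaw deviation. Choosing $\langle H_*\rangle=-c_0$ makes the solution of (25) periodic.

Compactly supported variations of $Z^\perp$ act on the offset of $(H,\varphi)$ as in (17), now with $\mathsf T(H,\varphi)=(H,\varphi+2\pi H)$. The corresponding variations of $\Theta$ are exactly the second derivatives of compactly supported curves in $a^\perp$. Suppose that $(\lambda_1,\lambda_2)\in\mathbb R^2$ annihilates their first-order effect. Computing as for (18), the function

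$$-\{\lambda_1+(2\pi-t)\lambda_2\}S_a\ddot\Theta_*+\lambda_2\big(S_a\dot\Theta_*-2c_0\,a\times\dot\Theta_*\big)$$

must be affine in $t$. It is a linear combination of $\cos t$, $\sin t$, $t\cos t$ and $t\sin t$, so it vanishes. Since $k_1\ne k_2$, the matrix $S_a$ is invertible on $a^\perp$. Hence $\lambda_2=0$, and then $\lambda_1=0$.

The controllability and offset-removal arguments of Appendix B, applied to $Z$ and the yaw angle, now give (a) and (b) with $\mathcal X_0=\{0\}$. For small $c$ and $\epsilon_0$, Lemma 1 keeps the scaled state and input in a fixed compact set. All deviations from the desired hovering motion are therefore $O(\epsilon(t))$. This includes the tension, which is a smooth function of the state, the input and the disturbances. ∎
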